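\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\off}{\mathrm{off}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\title{Hybrid Reinforcement Learning in Linear MDPs:\\ Minimax Rates for Every Offline Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

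\begin{document}
\maketitle

\begin{abstract}
In hybrid reinforcement learning (RL), an agent holds $N$ logged episodes and then interacts with the environment for $T$ more. \citet{tfw} showed that logged episodes can reduce both regret and policy error in linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$. Each term of their bounds still contains the ambient dimension, and the optimal rates were left open. We determine these rates, up to logarithmic factors, for every spectrum of the offline feature covariance. If its $m$-th smallest eigenvalue is at least $1/c_m$ at every step, then for all $N$ and all $T=\tilde\Omega(d^{12}H^5)$ the minimax error is
\[
\cE=\max_{1\le m\le d}\ \min\Big\{m\sqrt{H^3/T},\ \sqrt{c_m\min\{c_m,mH\}H^3/N}\Big\},
\]
and the minimax regret is $T\cE$. One polynomial-time algorithm attains both without knowing the spectrum. This removes $d$ from both terms of the earlier bounds, under a weaker burn-in condition than that of the earlier regret theorem. We also obtain the rate $\sqrt{d^2H^3/N}$ for offline RL with well-covered features, and show that $H^4$ is unavoidable when coverage is weak.
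\end{abstract}

\section{Introduction}

Reinforcement learning draws on two kinds of data. Online data can be steered towards whatever the agent does not yet know, but every exploratory episode has a cost. Offline data are often plentiful, but they describe only the part of the environment that the behavior policy visited. Hybrid RL \citep{xie,song} uses both, in the hope that exploration will be needed only where the logs are uninformative.

Early guarantees assumed that the behavior policy covers a good policy \citep{xie,song}. This assumption was relaxed by \citet{li} for tabular MDPs, by \citet{wp} for linear MDPs, and by \citet{tx} and \citet{amortila} under general function approximation. For linear MDPs, the sharpest worst-case bounds we know of are due to \citet{tfw}. They split the state-action space into an offline part with coverage coefficient $c_\off$ and an online part of dimension $d_\on$. For $N,T=\tilde\Omega(d^{13}H^{14})$ they obtain regret
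\begin{equation}\label{eq:old}
\tilde O\Big(\sqrt{c_\off^2\,d\,H^3T^2/N}+\sqrt{d_\on\,d\,H^3T}\Big).
\end{equation}
A second algorithm of theirs learns a near-optimal policy under an explorability assumption.

Later work has treated neighboring problems. \citet{huang} give a general framework that is tight in the two sample sizes, and instantiate it for tabular MDPs and linear contextual bandits. \citet{zs} study linear mixture MDPs. For linear bandits with $k$ uncovered directions, \citet{chandak} improve the regret from $\sqrt{kdT}$ to the optimal $k\sqrt T$, using phased elimination and experimental design. None of these results identifies the dependence on dimension, horizon and coverage in linear MDPs. We therefore ask:
\begin{center}
\emph{Given the spectrum of the offline feature covariance, what are the smallest regret\\ and the smallest policy error achievable in a linear MDP?}
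\end{center}

\subsection{Hybrid RL: two obstacles}

\paragraph{Pooling retains the ambient dimension.} If offline and online samples enter one regression, the usual confidence ellipsoid has radius $\sqrt d$, however large $N$ is. This explains the factor $d$ in \eqref{eq:old}. \citet{chandak} point out the same effect in bandits.

\paragraph{Regression targets depend on the data.} In an MDP the target is a learned value function. Optimal online algorithms \citep{he,voql} tolerate this because the target approaches $V^*$ along their own trajectories. It need not do so along the logged trajectories. Uniform convergence over all targets would cost powers of $d$, and using fresh offline data after each update would cost powers of $H$ as well.

\subsection{Our contributions}

\begin{itemize}
\item We propose \emph{Spectrally Informed Reference-Advantage Learning} (SPIRAL, Algorithm~\ref{alg:spiral}), and prove that its regret is $\tilde O(T\cE)$ (Theorem~\ref{thm:main}). This improves the first term of \eqref{eq:old} by a factor of at least $\sqrt d$ and the second by $\sqrt{d/d_\on}$. The online burn-in falls to $d^{12}H^5$, and no condition on $N$ remains. The same algorithm yields a deterministic policy with error $\tilde O(\cE)$, with no explorability assumption.
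\item We prove a matching lower bound for every spectrum (Theorem~\ref{thm:lower}). It shows that the rate $\sqrt{c_\off dH^3/N}+\sqrt{d_\on dH^3/T}$, which \citet{tfw} name as a target, cannot be attained in general.
\item For purely offline data with well-covered features, we obtain error $\tilde O(\sqrt{d^2H^3/N})$ (Theorem~\ref{thm:offline}). \citet{tfw} list this as an open problem.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
 & Paper & Offline term & Online term\\
\midrule
Regret & \citet{tx} & $T\sqrt{c_\off dH^5/N}$ & $\sqrt{d_\on dH^5T}$\\
 & \citet{tfw} & $T\sqrt{c_\off^2dH^3/N}$ & $\sqrt{d_\on dH^3T}$\\
 & This work & $T\sqrt{c_\off\min\{c_\off,d_\off H\}H^3/N}$ & $\sqrt{d_\on^2H^3T}$\\
\midrule
Error & \citet{tfw} & $\sqrt{c_\off d\min\{c_\off,H\}H^3/N}$ & $\sqrt{d_\on d\min\{d_\on,H\}H^3/T}$\\
 & This work & $\sqrt{c_\off\min\{c_\off,d_\off H\}H^3/N}$ & $\sqrt{d_\on^2H^3/T}$\\
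\bottomrule
\end{tabular}
\caption{Partition-based bounds for hybrid RL in linear MDPs, after burn-in and up to logarithmic factors. Each bound is the sum of its two terms.}
\label{tab:bounds}
\end{table}

\paragraph{Technical contributions.}
\begin{enumerate}
\item We use the offline data to back up only \emph{one} value function, a reference that is independent of those data. The difference between the current value function and the reference is learned online. The reference-advantage decomposition itself is known \citep{zzj,xiong,he}. What is new here is assigning its two parts to different data sources, which removes the second obstacle.
\item We obtain the reference from a short run of LSVI-UCB \citep{jin} with enlarged bonuses. Under \emph{every} policy, its error is controlled by that policy's suboptimality (Lemma~\ref{lem:reference}), so no reward-agnostic exploration is needed. Enlarged bonuses were used for a related purpose by \citet{hu} and \citet{voql}.
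\item We bound the offline error in Euclidean norm, with a total variance argument adapted to the spectrum (Lemma~\ref{lem:ols}). The offline estimate then becomes the center of an anisotropic ridge penalty, which removes the first obstacle. This penalty is borrowed from the LowOFUL bandit algorithm of \citet{jun}, which builds on \citet{valko}.
\end{enumerate}
We also use the variance-weighted regression of \citet{zgs} and the uncertainty-dependent weights of \citet{zg}.

\section{Preliminaries}

\subsection{Basics of Markov decision processes}

We consider an episodic MDP with a measurable state space $\cS$, a finite action space $\cA$, horizon $H$, transition kernels $\PP_h$ and rewards $r_h:\cS\times\cA\to[0,1]$. Every episode starts from an independent draw $s_1\sim\rho$. Value functions are denoted by $V_h^\pi,Q_h^\pi$, and optimal ones by $V_h^*,Q_h^*$. Let $J(\pi)=\E_\rho V_1^\pi$ and $J^*=\E_\rho V_1^*$. For $f:\cS\to\R$, we write $\PP_hf(s,a)$ and $\VV_hf(s,a)$ for the mean and variance of $f(s')$ under $s'\sim\PP_h(\cdot\mid s,a)$, and we set $\BB_hf=r_h+\PP_hf$.

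The agent receives $N\geq 1$ independent episodes $(s_h^n,a_h^n,r_h^n,s_{h+1}^n)_{h\in[H]}$ of an unknown behavior policy, whose state-action distribution at step $h$ is $\mu_h$. It then plays policies $\pi_1,\dots,\pi_T$ and observes $(s_{t,h},a_{t,h},r_{t,h},s_{t,h+1})_{h\in[H]}$ in episode $t$.

\paragraph{Policy learning and regret minimization.} The error of a policy $\hat\pi$ is $J^*-J(\hat\pi)$. The regret is $\Reg(T)=\sum_{t=1}^T(J^*-J(\pi_t))$.

\subsection{Linear MDPs}

\begin{aspt}[Linear MDP, \citealp{jin}]\label{as:lin}
There is a known map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$, and there are unknown vectors $\theta_h$ and $\R^d$-valued signed measures $\nu_h$, such that $r_h=\langle\phi,\theta_h\rangle$ and $\PP_h(\cdot\mid s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle$. Moreover, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\nu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.
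\end{aspt}

This assumption is in force throughout. We take the features to span $\R^d$, so that no coordinate is redundant.

\paragraph{Further notation.} Let $\phi_h^n=\phi(s_h^n,a_h^n)$, $\phi_{t,h}=\phi(s_{t,h},a_{t,h})$ and $\Lambda_{\off,h}=\sum_n\phi_h^n(\phi_h^n)^\top$. The projection of $x\in\R$ onto an interval $I$ is $[x]_I$. For a failure probability $\delta\in(0,1)$, put
\[
\iota=\log\big(100\,dH(N+T)/\delta\big).
\]
The letter $C$ denotes absolute constants, and $\lesssim$ hides absolute constants and powers of $\iota$.

\subsection{Measuring coverage}

Let $\lambda_{(m)}(A)$ be the $m$-th smallest eigenvalue of $A$.

\begin{defn}[Coverage profile]
The coverage profile is $\bc=(c_1,\dots,c_d)$, where $c_m=\max_h1/\lambda_{(m)}(\E_{\mu_h}[\phi\phi^\top])$. Thus $\infty\ge c_1\ge\dots\ge c_d\ge1$. We define
\[
\psi_m(\bc)=\sqrt{\frac{c_m\min\{c_m,mH\}H^3}{N}},\qquad
\cE_\off(\bc)=\max_{m\in[d]}\psi_m(\bc),\qquad
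\cE(\bc)=\max_{m\in[d]}\min\Big\{m\sqrt{\frac{H^3}{T}},\,\psi_m(\bc)\Big\}.
\]
\end{defn}

The $m$ worst-covered directions can be learned online with error $m\sqrt{H^3/T}$, or offline with error $\psi_m$. The rate $\cE$ takes the better option at the hardest $m$.

\citet{tx} and \citet{tfw} work instead with a partition $\cX_\off\cup\cX_\on=[H]\times\cS\times\cA$. The features of the two parts span subspaces $\Phi_\off$ and $\Phi_\on$, of dimensions $d_\off$ and $d_\on$. Their coefficient $c_\off$ is the smallest number such that $\E_{\mu_h}\langle v,\phi\rangle^2\ge1/c_\off$ for all $h$ and all unit vectors $v\in\Phi_\off$. The profile is at least as informative as any partition.

\begin{lem}[From partitions to profiles]\label{lem:partition}
For every partition,
\[
\cE(\bc)\le2\sqrt{c_\off\min\{c_\off,d_\off H\}H^3/N}+2d_\on\sqrt{H^3/T},
\]
where the first term is read as zero if $d_\off=0$.
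\end{lem}

The proof is in Appendix~\ref{app:cor}.

\section{Algorithms and main results}

We begin with the case in which the offline data suffice on their own. We then treat the general case, and finally give the lower bound.

\subsection{Offline RL when every direction is covered}

\begin{algorithm}[h]
\caption{Fitted Q-iteration with ordinary least squares}\label{alg:fqi}
\begin{algorithmic}[1]
\State Set $\hat V_{H+1}=0$.
\For{$h=H,\dots,1$}
\State $\hat w_h=\Lambda_{\off,h}^{-1}\sum_n\phi_h^n\big(r_h^n+\hat V_{h+1}(s_{h+1}^n)\big)$.
\State $\hat\pi_h(s)\in\arg\max_a\langle\phi(s,a),\hat w_h\rangle$ and $\hat V_h(s)=[\max_a\langle\phi(s,a),\hat w_h\rangle]_{[0,H]}$.
\EndFor
\State \textbf{Output:} $\hat\pi$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fqi} is classical; see \citet{hku} for an analysis under a minimum eigenvalue condition. Our contribution is the rate.

\begin{thm}[Offline error bound]\label{thm:offline}
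If $N\ge64c_1dH^2\iota$, then with probability at least $1-\delta$ Algorithm~\ref{alg:fqi} satisfies
\[
\sup_s\big(V_1^*(s)-V_1^{\hat\pi}(s)\big)\lesssim\cE_\off(\bc)\le\sqrt{c_1\min\{c_1,dH\}H^3/N}.
\]
\end{thm}

In the well-covered case $c_1=O(d)$, this is $\sqrt{d^2H^3/N}$. The worst-case rate derived from the variance-weighted pessimistic methods of \citet{yin} and \citet{xiong} is $\sqrt{d^2H^4/N}$; see \citet[Section~3.1]{tfw}.

\paragraph{Proof sketch.} For the target $V^*_{h+1}$, the squared Euclidean error of least squares is about $\sum_n\|\Lambda_{\off,h}^{-1}\phi_h^n\|^2\,\VV_hV^*_{h+1}(s_h^n,a_h^n)$. Along eigenvectors with small eigenvalues, we bound the variance by $O(H^2)$. Along the others, we use that the variances sum to $O(H^2)$ over an episode, on average. Replacing $V^*$ by $\hat V$ multiplies the accumulated error by at most $1+1/H$ per step. Appendix~\ref{app:offline} has the details.

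\subsection{Online regret minimization}

Let $\hat c_m=\max_hN/\lambda_{(m)}(\Lambda_{\off,h})$ define the empirical profile $\hat\bc$. SPIRAL uses it to choose the number $k$ of directions that will be learned online. Appendix~\ref{app:alg} gives all formulas.

\begin{algorithm}[h]
\caption{Spectrally Informed Reference-Advantage Learning (SPIRAL)}\label{alg:spiral}
\begin{algorithmic}[1]
\State \textbf{Input:} offline data, $T$, $\delta$. Set $\hat\cE=\cE(\hat\bc)$ and $k=\lfloor\hat\cE\sqrt{T/H^3}\rfloor$.
\State If $k=0$, play the output of Algorithm~\ref{alg:fqi} in every episode and stop.
\State \textbf{Stage 1:} ignoring the offline data, run LSVI-UCB with enlarged bonuses for $T_0=\lceil d(HT)^{2/3}\rceil$ episodes. Compute a reference $U$ and variance proxies $\sigma^2,\tau^2$.
\State \textbf{Offline fit:} for each $h$, estimate the parameter of $\BB_hU_{h+1}$ on the top $d-k$ eigenvectors of $\Lambda_{\off,h}$.
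\For{$t=T_0+1,\dots,T$ (\textbf{Stage 2})}
\For{$h=H,\dots,1$}
\State Fit $\BB_hU_{h+1}$ by weighted ridge regression, shrinking towards the offline fit.
\State Fit $\PP_h(V_{t,h+1}-U_{h+1})$ by weighted ridge regression on online data alone.
\State Let $Q_{t,h}$ be the sum of both fits and their bonuses, and $V_{t,h}=[\max_aQ_{t,h}]_{[0,U_h]}$.
\EndFor
\State Play the greedy policy of $Q_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret bound for SPIRAL]\label{thm:main}
For every behavior policy and all $N,T\ge1$, with probability at least $1-\delta$,
\[
\Reg(T)\lesssim T\,\cE(\bc)+d^2H^{7/3}T^{1/3}.
\]
If $T\ge16d^{12}H^5\iota$, the last term can be omitted. In that case,
\[
\Reg(T)\lesssim T\,\cE(\bc)\lesssim\inf_{\cX_\off,\cX_\on}\Big\{\sqrt{c_\off\min\{c_\off,d_\off H\}H^3T^2/N}+d_\on\sqrt{H^3T}\Big\}.
\]
\end{thm}

\begin{cor}[Policy learning]\label{cor:pac}
Let $T\ge16d^{12}H^5\iota$. With at most $2T$ online episodes, one can compute a deterministic policy $\hat\pi$ such that $J^*-J(\hat\pi)\lesssim\cE(\bc)$ with probability at least $1-\delta$.
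\end{cor}

Table~\ref{tab:bounds} compares these results with earlier ones. Once the covered directions are known accurately enough, the regret is that of an optimal online learner in dimension $d_\on$.

The offline data also do no harm. We have $\cE\le d\sqrt{H^3/T}$ and $d^2H^{7/3}T^{1/3}=(d\sqrt{H^3T})^{2/3}(d^4H^4)^{1/3}$, so the regret is always $\tilde O(d\sqrt{H^3T}+d^4H^4)$. The online algorithms of \citet{he} and \citet{zhao} have the same leading term, with remainders $d^7H^8$ and $d^5H^4$. They allow adversarial initial states, which we do not.

\paragraph{Computational efficiency.} SPIRAL uses eigendecompositions, linear regressions and maximizations over $\cA$. It takes $O(d^2H|\cA|(N+T^2))$ arithmetic operations.

\paragraph{No knowledge of coverage.} The algorithm is not given the behavior policy, the profile, a partition or an exploration tolerance.

\paragraph{Proof sketch.} Let $\epsilon_h$ bound the Euclidean error of the offline fit. Since $U$ is independent of the offline data, the argument for Theorem~\ref{thm:offline} gives $H\sum_h\epsilon_h^2\lesssim\cE^2$. A penalty of strength $T/(kH)$ on the covered directions limits the information gain of the first regression to $\tilde O(k)$. Its bonuses then sum to about $k\sqrt{H^3T}+T(H\sum_h\epsilon_h^2)^{1/2}\lesssim T\cE$.

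The second regression pays for the ambient dimension, but its noise is small. With $\xi=\E_\rho U_1-J^*$, its bonuses sum to about $\sqrt{d^3H^3(T\xi+\Reg(T))}$. Stage~1 ensures $\xi\lesssim\sqrt{d^3H^4/T_0}$. Solving for the regret proves the theorem; see Appendix~\ref{app:main}.

\subsection{A matching lower bound}

Every profile satisfies $\sum_m1/c_m\le1$, because $\|\phi\|\le1$. The next theorem asks for constant slack in this constraint. Multiplying any profile by $128$ provides the slack, and changes $\cE$ by a factor of at most $128$.

\begin{thm}[Minimax lower bound]\label{thm:lower}
Let $d\ge9$, $H\ge2$ and $N,T\ge1$. Let $\infty\ge c_1\ge\dots\ge c_d>0$ satisfy $\sum_m1/c_m\le1/128$. Let $\mathfrak M(\bc)$ be the set of pairs of a linear MDP and a behavior policy whose profile is entrywise at most $\bc$. Then every learner satisfies
\[
\sup_{\mathfrak M(\bc)}\E[J^*-J(\hat\pi)]\ge10^{-6}\min\{\cE(\bc),H\},\qquad
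\sup_{\mathfrak M(\bc)}\E[\Reg(T)]\ge10^{-6}\,T\min\{\cE(\bc),H\}.
\]
\end{thm}

The rate $\cE$ is nondecreasing in $\bc$, and it is at most $H$ after the burn-in. Theorem~\ref{thm:main} and Corollary~\ref{cor:pac} are therefore minimax optimal on $\mathfrak M(\bc)$, up to logarithmic factors.

\paragraph{The horizon dependence.} Take $c_m=c\ge128d$ for all $m$ and $\cX_\on=\emptyset$, so that $c_\off\le c$ and $d_\on=0$. When $N/T$ is large, the minimax error is $\sqrt{c\min\{c,dH\}H^3/N}$. For $c=128dH$ and $N\ge128H^2T$, it equals $\sqrt{cdH^4/N}$. This exceeds the target $\sqrt{c_\off dH^3/N}+\sqrt{d_\on dH^3/T}$ by a factor of at least $\sqrt H$. On the other hand, Corollary~\ref{cor:pac} meets that target whenever $c_\off=O(d)$.

\paragraph{Proof sketch.} We start from the hypercube construction of \citet{zgs}. In our version, the behavior policy reveals the $m$ unknown signs only through a rare and risky action, whose feature is mixed with that of an absorbing state. The informative samples then have variance of order $H\min\{c_m/m,H\}$, while a near-optimal policy faces variance of order $H$. Assouad's method completes the proof; see Appendix~\ref{app:lower}.

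\section{Discussion, limitations and future work}

We have characterized, up to logarithmic factors, the minimax regret and error of hybrid RL in linear MDPs as functions of the offline spectrum. Several questions remain.

The burn-in is still a large polynomial in the ambient dimension. We do not know whether the term $d^2H^{7/3}T^{1/3}$ can be replaced by one that involves only the uncovered directions.

Our rates are worst-case for a given profile. They do not imply the bound of \citet{xiong}, also proved for hybrid data by \citet{tfw}, which depends on the coverage of $\pi^*$ alone. Moreover, the policy-learning guarantee of \citet{tfw} is reward-agnostic and is stated for each initial state, under their explorability assumption. Corollary~\ref{cor:pac} concerns one reward function and averages over $\rho$.

Finally, our lower bound uses exponentially many actions, as does that of \citet{zgs}. Small action sets may admit better rates.

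\appendix

\section{Unabridged version of SPIRAL}\label{app:alg}

If $T<16d^3H^2\iota$, the algorithm plays arbitrarily. Otherwise $T_0\le T$, and it proceeds as in Algorithm~\ref{alg:spiral}. We give the formulas for the case $k\ge1$. The absolute constants $C_0$ and $C_2$ are fixed in Lemmas~\ref{lem:coarse} and~\ref{lem:optimism}.

\paragraph{Stage 1.} Let $B_h=2H-h+1$ and $\beta_0=C_0dH\sqrt\iota$. For $t\le T_0+1$, define
\begin{gather*}
\Lambda_{t,h}=I+\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top,\qquad b_{t,h}=\beta_0\|\phi\|_{\Lambda_{t,h}^{-1}},\\
\hat\PP_{t,h}f=\phi^\top\Lambda_{t,h}^{-1}\sum_{i<t}\phi_{i,h}f(s_{i,h+1}),\qquad
\hat\BB_{t,h}f=\phi^\top\Lambda_{t,h}^{-1}\sum_{i<t}\phi_{i,h}\big(r_{i,h}+f(s_{i,h+1})\big).
\end{gather*}
For each multiplier $\kappa\in\{-1,2,4\}$, set $V^{(\kappa)}_{t,H+1}=0$ and
\[
Q^{(\kappa)}_{t,h}=\big[\hat\BB_{t,h}V^{(\kappa)}_{t,h+1}+\kappa b_{t,h}\big]_{[0,B_h]},\qquad V^{(\kappa)}_{t,h}(s)=\max_aQ^{(\kappa)}_{t,h}(s,a).
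\]
In episode $t\le T_0$, the policy $\pi_t$ is greedy for $Q_t^{(4)}$. At the end of the stage, put
\[
U_h=V^{(2)}_{T_0+1,h},\qquad\underline Q_h=Q^{(-1)}_{T_0+1,h},\qquad b_h=b_{T_0+1,h},\qquad F_h=(2H-U_h)^2.
\]
The two variance proxies are
\begin{align*}
\sigma_h^2(s,a)&=H+\big[\hat\PP_{T_0+1,h}F_{h+1}(s,a)+2Hb_h(s,a)-F_h(s)\big]_{[0,4H^2]},\\
\tau_h^2(s,a)&=1/T+2H\big[U_h(s)-\underline Q_h(s,a)\big]_{[0,2H]}.
\end{align*}

\paragraph{Offline fit.} Let $\ell_{h,1}\le\dots\le\ell_{h,d}$ be the eigenvalues of $\Lambda_{\off,h}$. Let $e_{h,i}$ be orthonormal eigenvectors, chosen as a function of that matrix. Put
\[
\Pi_h=\sum_{i>k}e_{h,i}e_{h,i}^\top,\qquad M_h=\sum_{i>k}\ell_{h,i}^{-1}e_{h,i}e_{h,i}^\top,\qquad Y_h^n=\big(U_{h+1}(s_{h+1}^n)-U_h(s_h^n)\big)^2.
\]
The eigenvalues inverted here are positive, by \eqref{eq:k} below. The estimate and its radius are
\begin{equation}\label{eq:fit}
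\hat u_h^\off=M_h\sum_n\phi_h^n\big(r_h^n+U_{h+1}(s_{h+1}^n)\big),\qquad
\epsilon_h^2=800\,\iota\Big(\sum_n\|M_h\phi_h^n\|^2Y_h^n+\iota H^2\|M_h\|^2\Big).
\end{equation}

\paragraph{Stage 2.} The parameters are
\[
\lambda=\frac1{9dH^2},\qquad\lambda_\off=\frac T{kH},\qquad\beta_1=\sqrt{12k\iota},\qquad\beta_2=C_2d\sqrt\iota,\qquad\alpha_h=2\beta_1+\sqrt{\lambda_\off}\,\epsilon_h.
\]
In episode $t>T_0$, all sums run over $T_0<i<t$. Set $V_{t,H+1}=0$ and, for $h=H,\dots,1$,
\begin{align*}
\Sigma_{t,h}&=\lambda I+\lambda_\off\Pi_h+\sum_i\bar\sigma_{i,h}^{-2}\phi_{i,h}\phi_{i,h}^\top,\qquad
\Gamma_{t,h}=\lambda I+\sum_i\bar\tau_{i,h}^{-2}\phi_{i,h}\phi_{i,h}^\top,\\
\hat u_{t,h}&=\Sigma_{t,h}^{-1}\Big(\lambda_\off\hat u_h^\off+\sum_i\bar\sigma_{i,h}^{-2}\phi_{i,h}\big(r_{i,h}+U_{h+1}(s_{i,h+1})\big)\Big),\\
\hat w_{t,h}&=\Gamma_{t,h}^{-1}\sum_i\bar\tau_{i,h}^{-2}\phi_{i,h}\,(V_{t,h+1}-U_{h+1})(s_{i,h+1}),\\
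\bar b_{t,h}&=\alpha_h\|\phi\|_{\Sigma_{t,h}^{-1}}+3\beta_2\|\phi\|_{\Gamma_{t,h}^{-1}},\\
Q_{t,h}&=\langle\phi,\hat u_{t,h}+\hat w_{t,h}\rangle+\bar b_{t,h},\qquad V_{t,h}(s)=\big[\max_aQ_{t,h}(s,a)\big]_{[0,U_h(s)]}.
\end{align*}
The policy $\pi_t$ is greedy for $Q_t$. The new samples receive the weights
\[
\bar\sigma_{t,h}^2=\max\big\{\sigma_h^2(s_{t,h},a_{t,h}),\,2H\beta_1\|\phi_{t,h}\|_{\Sigma_{t,h}^{-1}}\big\},\qquad
\bar\tau_{t,h}^2=\max\big\{\tau_h^2(s_{t,h},a_{t,h}),\,2H\beta_2\|\phi_{t,h}\|_{\Gamma_{t,h}^{-1}}\big\}.
\]

\section{Proofs for Theorem~\ref{thm:offline}}\label{app:offline}

Each concentration step in Appendices~\ref{app:offline} to~\ref{app:cor} fails with probability at most $dHe^{-\iota}\le\delta/100$, including its union bounds. There are fewer than $100$ such steps, so all of them hold together with probability at least $1-\delta$. We write ``with high probability'' for statements that hold on these events. The generic tools are collected in Appendix~\ref{app:misc}.

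\begin{lem}[Empirical profile]\label{lem:profile}
With high probability, $\hat c_m\le4c_m$ for every $m$ such that $N\ge16c_m\iota$.
\end{lem}
\begin{proof}
We use the matrix Chernoff bound \citep[Theorem~1.1 and Remark~5.3]{tropp}. If $X_j$ are independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$ and $\sum_j\E X_j=I$, then $\sum_jX_j\succeq I/2$ except with probability $de^{-1/(8R)}$.

Fix $h$ and let $A=N\E_{\mu_h}[\phi\phi^\top]+8\iota I$. Take the matrices $A^{-1/2}\phi_h^n(\phi_h^n)^\top A^{-1/2}$, together with the deterministic matrix $8\iota A^{-1}$ split into $\lceil8\iota\rceil$ equal parts. The bound applies with $R=1/(8\iota)$ and gives $\Lambda_{\off,h}+8\iota I\succeq A/2$. Hence $\ell_{h,m}\ge N/(2c_m)-4\iota\ge N/(4c_m)$.
\end{proof}

Call $U=(U_h)_{h\le H+1}$ \emph{excessive} if each $U_h$ takes values in $[0,2H]$ and $U_h(s)\ge\PP_hU_{h+1}(s,a)$ for all $h,s,a$. For example, $V^*$ is excessive. The next lemma is the supermartingale form of the usual total variance bound \citep[cf.][]{azar}.

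\begin{lem}[Total variance]\label{lem:tv}
Let $U$ be excessive, $F_h=(2H-U_h)^2$ and $v_h(s,a)=\PP_hF_{h+1}(s,a)-F_h(s)$. Then
\[
\VV_hU_{h+1}(s,a)\le\E_{s'\sim\PP_h(\cdot\mid s,a)}\big(U_{h+1}(s')-U_h(s)\big)^2\le v_h(s,a)\le4H^2,
\]
and $\E_\pi\sum_hv_h(s_h,a_h)\le4H^2$ for every policy $\pi$.
\end{lem}
\begin{proof}
Put $W=2H-U_h(s)$ and $W'=2H-U_{h+1}(s')$, so that $\E W'\ge W\ge0$. Then $\E(W'-W)^2=v_h(s,a)-2W(\E W'-W)\le v_h(s,a)$. The two outer inequalities are immediate. The expected sum telescopes to $\E_\pi[F_{H+1}(s_{H+1})-F_1(s_1)]\le4H^2$.
\end{proof}

\begin{lem}[Offline regression]\label{lem:ols}
Fix an excessive $U$ and let $u_h=\theta_h+\int U_{h+1}\,d\nu_h$. With high probability, the quantities in \eqref{eq:fit} satisfy the following, simultaneously for all $k\in\{0,\dots,d\}$ for which they are defined.
\begin{enumerate}
\item[(a)] $\|\hat u_h^\off-\Pi_hu_h\|\le\epsilon_h$ for every $h$.
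\item[(b)] If $E\le H$ and $\psi_m(\hat\bc)\le E$ for all $m>k$, then $H\sum_h\epsilon_h^2\le C\iota^2E^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Both claims are trivial for $k=d$, so let $k<d$.

(a) Fix $h$ and $k$, and condition on the pairs $(s_h^n,a_h^n)_{n\le N}$. The vectors $z_n=M_h\phi_h^n$ are now deterministic, with $\|z_n\|\le\|M_h\|$. The variables $\eta_n=U_{h+1}(s_{h+1}^n)-\PP_hU_{h+1}(s_h^n,a_h^n)$ are independent, centered and bounded by $2H$. Since $M_h\Lambda_{\off,h}=\Pi_h$, we have $\hat u_h^\off-\Pi_hu_h=\sum_n\eta_nz_n$. Lemma~\ref{lem:vector} gives
\[
\Big\|\sum_n\eta_nz_n\Big\|^2\le18\iota\Big(\sum_n\|z_n\|^2\,\E\eta_n^2+36\iota H^2\|M_h\|^2\Big).
\]
By Lemma~\ref{lem:tv}, $\E\eta_n^2\le\E Y_h^n$. By Lemma~\ref{lem:tools}(a),
\[
\sum_n\|z_n\|^2\,\E Y_h^n\le2\sum_n\|z_n\|^2Y_h^n+8\iota H^2\|M_h\|^2.
\]
Combining these bounds and taking a union bound over $h$ and $k$ proves (a).

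(b) Let $i>k$, and recall that $\ell_{h,i}\ge N/\hat c_i$. The hypothesis $\psi_i(\hat\bc)\le E$ gives
\[
\ell_{h,i}^{-2}\le\frac{E^2}{NH^3}\ \text{ if }\hat c_i\le iH,\qquad\quad
\ell_{h,i}^{-1}\le\frac{E^2}{iH^4}\ \text{ if }\hat c_i>iH.
\]
Since $\hat c_i\ge1$, it also gives $\|M_h\|\le E^2/H^3$ and $N\ge H^3/E^2\ge H$.

Expand $\|M_h\phi_h^n\|^2=\sum_{i>k}\ell_{h,i}^{-2}\langle e_{h,i},\phi_h^n\rangle^2$. For indices of the first kind, use $\sum_i\langle e_{h,i},\phi_h^n\rangle^2\le1$. For those of the second kind, use $Y_h^n\le4H^2$ and $\sum_n\langle e_{h,i},\phi_h^n\rangle^2=\ell_{h,i}$. This yields
\[
\sum_n\|M_h\phi_h^n\|^2Y_h^n\le\frac{E^2}{NH^3}\sum_nY_h^n+\frac{4E^2}{H^2}\sum_{i=1}^d\frac1i.
\]
The variables $\sum_hY_h^n$ are independent, lie in $[0,4H^3]$, and have mean at most $4H^2$ by Lemma~\ref{lem:tv}. Lemma~\ref{lem:tools}(a) therefore gives $\sum_{n,h}Y_h^n\le8NH^2+4H^3\iota$, on an event that depends on neither $k$ nor $E$. As $N\ge H$, this is at most $12NH^2\iota$. Consequently,
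\[
H\sum_h\epsilon_h^2\le800\,\iota\big(12\iota E^2+4\iota E^2+\iota E^4/H^2\big)\le C\iota^2E^2.\qedhere
\]
\end{proof}

\begin{lem}[Fitted Q-iteration]\label{lem:fqi}
With high probability, if $N\ge16\hat c_1dH^2\iota$, then Algorithm~\ref{alg:fqi} satisfies $\|V_1^*-V_1^{\hat\pi}\|_\infty\lesssim\cE_\off(\hat\bc)$.
\end{lem}
\begin{proof}
Write $E=\cE_\off(\hat\bc)$. We may assume $E\le H$, since otherwise the claim is trivial. Define
\[
S_h(f)=\sum_n\phi_h^n\big(f(s_{h+1}^n)-\PP_hf(s_h^n,a_h^n)\big),\qquad A_h=\sum_{j=h}^H\big\|\Lambda_{\off,j}^{-1}S_j(\hat V_{j+1})\big\|.
\]
We have $\langle\phi,\hat w_h\rangle=\BB_h\hat V_{h+1}+\langle\phi,\Lambda_{\off,h}^{-1}S_h(\hat V_{h+1})\rangle$. Projection onto $[0,H]$ does not increase the distance to $V_h^*$ or to $V_h^{\hat\pi}$. Backward induction thus gives $\|\hat V_h-V_h^*\|_\infty\le A_h$ and $\|\hat V_h-V_h^{\hat\pi}\|_\infty\le A_h$. It remains to show that $A_1\lesssim E$.

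Since $\ell_{h,1}\ge1$, every $\hat w_h$ has norm at most $2HN$. So $\hat V_{h+1}-V_{h+1}^*$ lies in the fixed class
\[
\big\{[\max_a\langle\phi(\cdot,a),w\rangle]_{[0,H]}-V_{h+1}^*:\|w\|\le2HN\big\},
\]
which has a $1/N$-net of size at most $e^{2d\iota}$ in the supremum norm. Condition on the pairs at step $h$. For each $f$ in the net, apply Lemma~\ref{lem:tools}(b) with initial matrix $\Lambda_{\off,h}$ and failure probability $e^{-3d\iota}$. This gives $\|S_h(f)\|_{\Lambda_{\off,h}^{-1}}\le4\sqrt{d\iota}\,\|f\|_\infty$. By Lemma~\ref{lem:tools}(c), every $f$ in the class then satisfies
\[
\|\Lambda_{\off,h}^{-1}S_h(f)\|\le4\sqrt{d\iota/\ell_{h,1}}\,\big(\|f\|_\infty+2/\sqrt N\big)\le\big(\|f\|_\infty+2/\sqrt N\big)/H.
\]
Next, Lemma~\ref{lem:ols} with $U=V^*$ and $k=0$ gives $\|\Lambda_{\off,h}^{-1}S_h(V_{h+1}^*)\|\le\epsilon_h$ and $\sum_h\epsilon_h\le(H\sum_h\epsilon_h^2)^{1/2}\lesssim E$. By linearity of $S_h$,
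\[
A_h\le(1+1/H)A_{h+1}+\epsilon_h+2/(H\sqrt N).
\]
Hence $A_1\le e(\sum_h\epsilon_h+2/\sqrt N)\lesssim E$, where we used $E\ge1/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Lemma~\ref{lem:profile} gives $\hat c_m\le4c_m$ for all $m$. Thus Lemma~\ref{lem:fqi} applies, and $\cE_\off(\hat\bc)\le4\cE_\off(\bc)$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Setup}

If $T<16d^3H^2\iota$, then $\Reg(T)\le HT\lesssim d^2H^{7/3}T^{1/3}$. Assume from now on that $T\ge16d^3H^2\iota$. The definitions of $\hat\cE$ and $k$ give
\begin{equation}\label{eq:k}
k\sqrt{H^3/T}\le\hat\cE\le d\sqrt{H^3/T}\le H,\qquad\psi_m(\hat\bc)\le\hat\cE\quad\text{for all }m>k.
\end{equation}
The last claim holds because $m\sqrt{H^3/T}>\hat\cE$ when $m>k$. We also have, with high probability,
\begin{equation}\label{eq:Ehat}
\hat\cE\le4\cE(\bc).
\end{equation}
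To see this, it suffices to consider $m$ with $m\sqrt{H^3/T}>\cE(\bc)$. For such $m$, $\psi_m(\bc)\le\cE(\bc)\le d\sqrt{H^3/T}$, so $N/c_m\ge T/d^2\ge16\iota$. Lemma~\ref{lem:profile} then gives $\psi_m(\hat\bc)\le4\psi_m(\bc)\le4\cE(\bc)$.

Suppose that $k=0$. Then \eqref{eq:k} gives $\cE_\off(\hat\bc)\le\hat\cE<\sqrt{H^3/T}$, and in particular $N/\hat c_1>T\ge16dH^2\iota$. Lemma~\ref{lem:fqi} shows that the policy played has error $\lesssim\hat\cE$. Hence $\Reg(T)\lesssim T\cE(\bc)$ in this case.

It remains to treat $k\ge1$. Stage~1 uses neither $k$ nor the offline data. We may therefore regard it as being generated in all cases, independently of the offline data.

\subsection{The reference function}

\begin{lem}[Coarse concentration]\label{lem:coarse}
If $C_0$ is large enough, then with high probability, for all $t\le T_0+1$, $h$ and $\kappa$,
\[
\big|(\hat\BB_{t,h}-\BB_h)V^{(\kappa)}_{t,h+1}\big|\le b_{t,h},\qquad\big|(\hat\PP_{T_0+1,h}-\PP_h)F_{h+1}\big|\le2Hb_h.
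\]
\end{lem}
\begin{proof}
This is the covering argument of \citet{jin}. Each $V^{(\kappa)}_{t,h+1}$ is the projection onto $[0,B_{h+1}]$ of a member of the class $\mathcal G_R$ in Lemma~\ref{lem:tools}(e), with $R=3HT+4\beta_0\sqrt d$. The function $F_{h+1}/(2H)$ is a fixed $2$-Lipschitz transform of such a function. All these targets take values in $[0,2H]$. They lie in a fixed class that has a $2/T$-net of log-size at most $Cd^2(\iota+\log C_0)$.

For a target $f$, let $S_t(f)=\sum_{i<t}\phi_{i,h}\big(f(s_{i,h+1})-\PP_hf(s_{i,h},a_{i,h})\big)$. Apply Lemma~\ref{lem:tools}(b) on the net and Lemma~\ref{lem:tools}(c) to the remainder. This gives $\|S_t(f)\|_{\Lambda_{t,h}^{-1}}\le CdH\sqrt{\iota+\log C_0}$, uniformly in $t$, $h$ and $f$. The ridge estimate differs from the true parameter $w$ by $\Lambda_{t,h}^{-1}(S_t(f)-w)$, and $\|w\|\le3H\sqrt d$. For large $C_0$, this difference has $\Lambda_{t,h}$-norm at most $\beta_0$. The Cauchy--Schwarz inequality finishes the proof.
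\end{proof}

Let $\xi=\E_\rho U_1-J^*$ and $D(\pi)=\xi+J^*-J(\pi)$.

\begin{lem}[Properties of the reference]\label{lem:reference}
On the event of Lemma~\ref{lem:coarse}, the following hold.
\begin{enumerate}
\item[(a)] $U_h(s)\ge\BB_hU_{h+1}(s,a)$ for all $h,s,a$. In particular, $U$ is excessive and $U\ge V^*$.
\item[(b)] $\VV_hU_{h+1}\le\sigma_h^2$. Also, $\VV_h(V-U_{h+1})\le\tau_h^2$ whenever $V_{h+1}^*\le V\le U_{h+1}$.
\item[(c)] For every policy $\pi$,
\[
\E_\pi\sum_h\sigma_h^2(s_h,a_h)\le5H^2+4H^2D(\pi),\qquad\E_\pi\sum_h\tau_h^2(s_h,a_h)\le H/T+6H^2D(\pi).
\]
\end{enumerate}
\end{lem}
\begin{proof}
The bonus defining $U$ is twice the bound on the estimation error. So for every $(h,s)$,
\begin{equation}\label{eq:cases}
\text{either }U_h(s)=B_h,\qquad\text{or }U_h(s)\ge\BB_hU_{h+1}(s,a)+b_h(s,a)\text{ for all }a.
\end{equation}
Since $\BB_hU_{h+1}\le1+B_{h+1}=B_h$, part (a) follows.

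Let $G_h(s,a)=U_h(s)-Q_h^*(s,a)$. From \eqref{eq:cases}, part (a) and $Q_h^*\le B_h-H$, we obtain
\begin{equation}\label{eq:G1}
\min\{H,b_h\}\le G_h,\qquad\PP_h(U_{h+1}-V_{h+1}^*)\le G_h.
\end{equation}
For any $\pi$, part (a) gives $\E_\rho U_1\ge\E_\pi[\sum_{j<h}r_j+U_h(s_h)]$, while $J(\pi)\le\E_\pi[\sum_{j<h}r_j+Q_h^*(s_h,a_h)]$. Subtracting,
\begin{equation}\label{eq:G2}
\E_\pi G_h(s_h,a_h)\le D(\pi).
\end{equation}

We next show that the computable gap $U_h-\underline Q_h$ is comparable to $G_h$:
\begin{equation}\label{eq:G3}
G_h(s,a)\le U_h(s)-\underline Q_h(s,a)\le3G_h(s,a).
\end{equation}
Let $\underline V_h=V^{(-1)}_{T_0+1,h}$. Lemma~\ref{lem:coarse} and backward induction give $\BB_h\underline V_{h+1}-2b_h\le\underline Q_h\le Q_h^*$. This proves the first inequality in \eqref{eq:G3}.

The second is equivalent to $2U_h(s)+\underline Q_h(s,a)\ge3Q_h^*(s,a)$, which we prove by backward induction. Maximizing over $a$ at step $h+1$ gives $2U_{h+1}+\underline V_{h+1}\ge3V_{h+1}^*$; this is trivial for $h=H$. In the first case of \eqref{eq:cases}, we have $2U_h(s)=2B_h\ge3(H-h+1)$ and $\underline Q_h\ge0$. In the second case the bonuses cancel, and
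\[
2U_h(s)+\underline Q_h(s,a)\ge3r_h(s,a)+\PP_h(2U_{h+1}+\underline V_{h+1})(s,a)\ge3Q_h^*(s,a).
\]
This proves \eqref{eq:G3}.

Let $v_h$ be as in Lemma~\ref{lem:tv}. By Lemma~\ref{lem:coarse}, the expression projected in the definition of $\sigma_h^2$ lies in $[v_h,v_h+4Hb_h]$. Using $0\le v_h\le4H^2$ together with \eqref{eq:G1} and \eqref{eq:G3}, we get
\[
v_h\le\sigma_h^2\le H+v_h+4HG_h,\qquad2HG_h\le\tau_h^2\le1/T+6HG_h.
\]
If $V_{h+1}^*\le V\le U_{h+1}$, then $\VV_h(V-U_{h+1})\le2H\,\PP_h(U_{h+1}-V_{h+1}^*)\le2HG_h$. Parts (b) and (c) now follow from Lemma~\ref{lem:tv} and \eqref{eq:G2}.
\end{proof}

We will use the following identity twice. For any bounded functions $V_h$ with $V_{H+1}=0$,
\begin{equation}\label{eq:telescope}
\E_\rho V_1-J(\pi)=\E_\pi\sum_h\big(V_h(s_h)-\BB_hV_{h+1}(s_h,a_h)\big).
\end{equation}

\begin{lem}[Cost of Stage 1]\label{lem:stage1}
With high probability, $\sum_{t\le T_0}(J^*-J(\pi_t))+T_0\,\xi\lesssim\sqrt{d^3H^4T_0}$.
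\end{lem}
\begin{proof}
We claim that $U_h\le V^{(4)}_{t,h}$ for all $t\le T_0$. Suppose that this holds at step $h+1$. Since $b_h\le b_{t,h}$, Lemma~\ref{lem:coarse} gives
\[
\hat\BB_{T_0+1,h}U_{h+1}+2b_h\le\BB_hU_{h+1}+3b_h\le\BB_hV^{(4)}_{t,h+1}+3b_{t,h}\le\hat\BB_{t,h}V^{(4)}_{t,h+1}+4b_{t,h}.
\]
So the claim holds at step $h$. By \eqref{eq:telescope} and Lemma~\ref{lem:coarse},
\[
\xi+J^*-J(\pi_t)\le\E_\rho V^{(4)}_{t,1}-J(\pi_t)\le\E_{\pi_t}\sum_h\min\{2H,5b_{t,h}(s_h,a_h)\}.
\]
Sum over $t$, and pass to the observed trajectories by Lemma~\ref{lem:tools}(a), at an additive cost of $4H^2\iota$. Finally, Lemma~\ref{lem:tools}(d) gives $\sum_{t\le T_0}b_{t,h}(s_{t,h},a_{t,h})\le\beta_0\sqrt{2dT_0\iota}$ for each $h$.
\end{proof}

\subsection{High-probability events for Stage 2}

Conditionally on Stage~1, the reference $U$ is fixed, and it is excessive on the event of Lemma~\ref{lem:coarse}. Lemma~\ref{lem:ols} holds for all $k$ at once, so it covers the algorithm's choice. With \eqref{eq:k}, it gives
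\begin{equation}\label{eq:eps}
\|\hat u_h^\off-\Pi_hu_h\|\le\epsilon_h\quad\text{for all }h,\qquad H\sum_h\epsilon_h^2\le C\iota^2\hat\cE^2.
\end{equation}
From now on we condition on the offline data and on Stage~1, and assume that all the preceding events hold. The inputs of Stage~2 are then deterministic.

\begin{lem}[Information gain]\label{lem:gain}
Let $\gamma_1=2k\iota$ and $\gamma_2=2d\iota$. For every $h$ and every outcome of Stage~2,
\[
\log\frac{\det\Sigma_{T+1,h}}{\det\Sigma_{T_0+1,h}}\le\gamma_1,\qquad\log\frac{\det\Gamma_{T+1,h}}{\det\Gamma_{T_0+1,h}}\le\gamma_2.
\]
\end{lem}
\begin{proof}
The first bound follows \citet{valko} and \citet{jun}. The matrix $\Sigma_{T_0+1,h}$ is diagonal in the basis $(e_{h,i})$. Let $n_i=\sum_t\bar\sigma_{t,h}^{-2}\langle e_{h,i},\phi_{t,h}\rangle^2$. Since $\bar\sigma_{t,h}^2\ge H$, we have $\sum_in_i\le T/H$. By Hadamard's inequality, the first logarithm is at most
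\[
\sum_{i\le k}\log(1+n_i/\lambda)+\sum_{i>k}n_i/\lambda_\off\le k\log(1+9dHT)+k\le2k\iota.
\]
Since $\bar\tau_{t,h}^2\ge1/T$, the second is at most $d\log(1+T^2/\lambda)\le2d\iota$.
\end{proof}

\begin{lem}[Optimism]\label{lem:optimism}
If $C_2$ is large enough, then with high probability, for all $T_0<t\le T$ and all $h$,
\[
0\le Q_{t,h}-\BB_hV_{t,h+1}\le2\bar b_{t,h},\qquad V_h^*\le V_{t,h}\le U_h.
\]
\end{lem}
\begin{proof}
At step $h$ we use the filtration whose $t$-th member contains the history up to and including $(s_{t,h},a_{t,h})$.

\emph{The reference regression.} Let $x_t=\phi_{t,h}/\bar\sigma_{t,h}$ and $\eta_t=\big(U_{h+1}(s_{t,h+1})-\PP_hU_{h+1}(s_{t,h},a_{t,h})\big)/\bar\sigma_{t,h}$. By Lemma~\ref{lem:reference}(b), $\eta_t$ has conditional variance at most one. By the choice of weights,
\[
|\eta_t|\,\|x_t\|_{\Sigma_{t,h}^{-1}}\le2H\|\phi_{t,h}\|_{\Sigma_{t,h}^{-1}}/\bar\sigma_{t,h}^2\le1/\beta_1.
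\]
As $\beta_1^2\ge2\gamma_1+8\iota$, Lemma~\ref{lem:bernstein} shows that $S_t=\sum_{T_0<i<t}\eta_ix_i$ satisfies $\|S_t\|_{\Sigma_{t,h}^{-1}}\le\beta_1$ for all $t$. Now
\[
\Sigma_{t,h}(\hat u_{t,h}-u_h)=S_t-\lambda u_h+\lambda_\off(\hat u_h^\off-\Pi_hu_h).
\]
The last vector lies in the range of $\Pi_h$, and $\Sigma_{t,h}\succeq\lambda I+\lambda_\off\Pi_h$. Moreover, $\sqrt\lambda\|u_h\|\le1$. By \eqref{eq:eps},
\begin{equation}\label{eq:confu}
\|\hat u_{t,h}-u_h\|_{\Sigma_{t,h}}\le\beta_1+1+\sqrt{\lambda_\off}\,\epsilon_h\le\alpha_h.
\end{equation}

\emph{The advantage regression.} By \eqref{eq:eps} and \eqref{eq:k}, $\epsilon_h\le C\iota H$ and $\|\hat u_h^\off\|\le3H\sqrt d+\epsilon_h$. The definitions give $\|\hat u_{t,h}\|\le(\lambda_\off\|\hat u_h^\off\|+3T)/\lambda$ and $\|\hat w_{t,h}\|\le2HT^2/\lambda$. The two bonus matrices have Frobenius norm at most $(\alpha_h+3\beta_2)\sqrt{d/\lambda}$. Hence every function $\max_aQ_{t,h}(\cdot,a)$ lies in $\mathcal G_R$, for a deterministic $R\le C_2e^{C\iota}$. Consider the fixed class
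\[
\mathcal H_h=\big\{s\mapsto[g(s)]_{[V_{h+1}^*(s),\,U_{h+1}(s)]}-U_{h+1}(s)\ :\ g\in\mathcal G_R\big\}.
\]
It contains a $1/(2T)$-net of log-size $L\le Cd^2(\iota+\log C_2)$. Choose $C_2$ so that $\beta_2^2\ge2\gamma_2+8(L+\iota)$.

Every $f\in\mathcal H_h$ takes values in $[-2H,0]$, and $\VV_hf\le\tau_h^2$ by Lemma~\ref{lem:reference}(b). Put
\[
S_t(f)=\sum_{T_0<i<t}\bar\tau_{i,h}^{-2}\phi_{i,h}\big(f(s_{i,h+1})-\PP_hf(s_{i,h},a_{i,h})\big).
\]
As above, Lemma~\ref{lem:bernstein} gives $\|S_t(f)\|_{\Gamma_{t,h}^{-1}}\le\beta_2$ for all $t$ and all $f$ in the net. By Lemma~\ref{lem:tools}(c) and $\bar\tau_{i,h}^2\ge1/T$, the bound $\beta_2+1$ holds on all of $\mathcal H_h$. The ridge penalty adds at most $\sqrt\lambda\|\int f\,d\nu_h\|\le1$. Therefore
\begin{equation}\label{eq:confw}
V_{t,h+1}-U_{h+1}\in\mathcal H_h\quad\Longrightarrow\quad\Big\|\hat w_{t,h}-\int(V_{t,h+1}-U_{h+1})\,d\nu_h\Big\|_{\Gamma_{t,h}}\le\beta_2+2\le3\beta_2.
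\end{equation}

\emph{Induction.} The premise of \eqref{eq:confw} holds for $h=H$, where the function is zero. If it holds at step $h$, then \eqref{eq:confu} and \eqref{eq:confw} give $0\le Q_{t,h}-\BB_hV_{t,h+1}\le2\bar b_{t,h}$. Since $V_{t,h+1}\ge V_{h+1}^*$, we get $\max_aQ_{t,h}\ge V_h^*$. Thus $V_{t,h}=[\max_aQ_{t,h}]_{[V_h^*,U_h]}$, which gives the premise at step $h-1$.
\end{proof}

\subsection{Regret control in Stage 2}

In this subsection, sums over $t$ run over $T_0<t\le T$. Let $\Reg_2=\sum_t(J^*-J(\pi_t))$ and $X=T\xi+\Reg_2$. Since $\xi\ge0$, we have $\sum_tD(\pi_t)\le X$.

Lemma~\ref{lem:optimism} and \eqref{eq:telescope} give $J^*-J(\pi_t)\le2\,\E_{\pi_t}\sum_h\min\{H,\bar b_{t,h}(s_h,a_h)\}$. By Lemma~\ref{lem:tools}(a), $\Reg_2\lesssim I_1+I_2+H^2$, where
\[
I_1=\sum_{t,h}\min\big\{H,\alpha_h\|\phi_{t,h}\|_{\Sigma_{t,h}^{-1}}\big\},\qquad I_2=\sum_{t,h}\min\big\{H,3\beta_2\|\phi_{t,h}\|_{\Gamma_{t,h}^{-1}}\big\}.
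\]
Both variance proxies are at most $5H^2$, and $H\le T$. Lemma~\ref{lem:reference}(c) and Lemma~\ref{lem:tools}(a) therefore give
\[
W_\sigma:=\sum_{t,h}\sigma_h^2(s_{t,h},a_{t,h})\lesssim H^2T+H^2X,\qquad W_\tau:=\sum_{t,h}\tau_h^2(s_{t,h},a_{t,h})\lesssim H^2X+H^3.
\]
Put $K^2=\gamma_1\sum_h\alpha_h^2$. By \eqref{eq:eps} and \eqref{eq:k},
\[
K^2\lesssim k^2H+\frac TH\sum_h\epsilon_h^2\lesssim\frac{T\hat\cE^2}{H^2}\le d^2H.
\]
Apply Lemma~\ref{lem:potential} for each $h$, followed by the Cauchy--Schwarz inequality over $h$:
\begin{align*}
I_1&\le2H^2\gamma_1+K\sqrt{2W_\sigma}+4H\beta_1K\sqrt{H\gamma_1}\ \lesssim\ T\hat\cE+d\sqrt{H^3X}+d^2H^2,\\
I_2&\le2H^2\gamma_2+3\beta_2\sqrt{2\gamma_2HW_\tau}+12H^2\beta_2^2\gamma_2\ \lesssim\ \sqrt{d^3H^3X}+d^3H^2.
\end{align*}
Hence $\Reg_2\lesssim T\hat\cE+\sqrt{d^3H^3(T\xi+\Reg_2)}+d^3H^2$. Solving this inequality gives
\begin{equation}\label{eq:reg2}
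\Reg_2\lesssim T\hat\cE+\sqrt{d^3H^3T\xi}+d^3H^3.
\end{equation}

\subsection{Putting everything together}

Recall that $T_0=\lceil d(HT)^{2/3}\rceil$. By Lemma~\ref{lem:stage1}, Stage~1 has regret $\lesssim d^2H^{7/3}T^{1/3}$, and $\xi\lesssim dH^{5/3}T^{-1/3}$. The middle term of \eqref{eq:reg2} is thus $\lesssim d^2H^{7/3}T^{1/3}$. So is the last term, because $T\ge d^3H^2$. We conclude that
\[
\Reg(T)\lesssim T\hat\cE+d^2H^{7/3}T^{1/3}.
\]
If $T\ge d^{12}H^5$, then $d^2H^{7/3}T^{1/3}\le\sqrt{H^3T}\le T\hat\cE$, by \eqref{eq:k} and $k\ge1$. Theorem~\ref{thm:main} now follows from \eqref{eq:Ehat} and Lemma~\ref{lem:partition}.\qed

\section{Proofs of Lemma~\ref{lem:partition} and Corollary~\ref{cor:pac}}\label{app:cor}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Since $\Phi_\off+\Phi_\on=\R^d$, the number $j=d-d_\off$ is at most $d_\on$. By the Courant--Fischer theorem, $c_m\le c_\off$ for all $m>j$. If $m\le2j$, then $m\sqrt{H^3/T}\le2d_\on\sqrt{H^3/T}$. If $m>2j$, then $m<2(m-j)\le2d_\off$, and so $\psi_m(\bc)^2\le2c_\off\min\{c_\off,d_\off H\}H^3/N$.
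\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
If $k=0$, return the output of Algorithm~\ref{alg:fqi}, whose error was bounded in Appendix~\ref{app:main}. Otherwise, run SPIRAL and draw $L=\lceil2\iota\rceil$ policies independently and uniformly from $\pi_1,\dots,\pi_T$. By Markov's inequality, one of them has error at most $2\Reg(T)/T$, except with probability $2^{-L}\le e^{-\iota}$.

Play each of these policies for $\lfloor T/L\rfloor$ new episodes, and return the one with the highest average return. By Hoeffding's inequality, all averages are accurate to within $\tilde O(H/\sqrt T)$ with high probability. Since $k\ge1$, we have $H/\sqrt T\le\hat\cE\le4\cE(\bc)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Parameters.} Let $m^*$ attain the maximum in $\cE(\bc)$, and put $m=\lceil m^*/2\rceil$. Since $c_m\ge c_{m^*}$,
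\[
E:=\min\big\{m\sqrt{H^3/T},\,\psi_m(\bc)\big\}\ge\cE(\bc)/2.
\]
We have $m\le d-2$. We also have $m\le d-m+1$, so $m/c_m\le\sum_{i\ge m}1/c_i\le1/128$. Define
\[
\zeta=\frac{16m}{c_m}\le\frac18,\qquad p=\frac1{4H},\qquad q=\min\Big\{\frac12,\frac p\zeta\Big\}\ge p,\qquad\Delta=\frac{\min\{E,H\}}{300H^2}\le\frac p2,
\]
with $q=1/2$ if $\zeta=0$.

\paragraph{The instances.} There are two states, $x$ and $z$, and $\rho$ is uniform. An action is a pair $(y,a)$, where $y\in\{\text{idle},\text{safe},\text{risky}\}$ and $a\in\{\pm1\}^{d-2}$. For these three types, let $(p_y,\chi_y)$ equal $(p,0)$, $(p,1)$ and $(q,1)$, respectively. With $\omega_i=(8/c_i+1/d)^{1/2}$, set
\begin{align*}
\phi(x,(y,a))&=\tfrac12\big(1-p_y,\ p_y,\ \chi_ya_{1:m}/\sqrt m,\ 0_{d-2-m}\big),\\
\phi(z,(y,a))&=\tfrac12\big(0,\ 1,\ 0_m,\ (\omega_ia_i)_{m<i\le d-2}\big).
\end{align*}
These vectors have norm at most one and span $\R^d$. For $\vartheta=(\vartheta_h)_{h\in[H]}$ with $\vartheta_h\in\{\pm1\}^m$, let
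\[
\theta_h=(2,0,\dots,0),\qquad\nu_h(x)=2\big(1,0,\Delta\vartheta_h/\sqrt m,0\big),\qquad\nu_h(z)=2\big(0,1,-\Delta\vartheta_h/\sqrt m,0\big).
\]
The state $z$ is absorbing and has reward zero. In state $x$ the reward is $1-p_y$, and
\[
\PP_h\big(z\mid x,(y,a)\big)=p_y-\chi_y\Delta\langle a_{1:m},\vartheta_h\rangle/m\in[p_y/2,\,3/4].
\]
Also, $\|\int f\,d\nu_h\|^2\le(8+16\Delta^2)\|f\|_\infty^2\le d\|f\|_\infty^2$. So Assumption~\ref{as:lin} holds.

\paragraph{Coverage.} The behavior policy draws $a$ uniformly. Independently, it chooses the risky type with probability $\zeta$ and the idle type otherwise. It leaves $x$ with probability at most $p+\zeta q\le2p$ per step. At every step, therefore, $x$ has probability at least $1/4$ and $z$ has probability at least $1/2$.

Because the signs are independent and symmetric, $\E_{\mu_h}[\phi\phi^\top]$ is the direct sum of a leading $2\times2$ block and a diagonal matrix. The first $m$ entries of the diagonal part are at least $\zeta/(16m)=1/c_m$. The entry with index $i>m$ is at least $\omega_i^2/8\ge1/c_i$.

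For the leading block, take a unit vector $(v_1,v_2)$ and let $g=(1-p_y)v_1+p_yv_2$. As $p_y\le1/2$, we have $|v_1|\le2|g|+|v_2|$, and hence $1\le8(g^2+2v_2^2)$. The quadratic form is at least $\E[g^2+2v_2^2]/16\ge1/128\ge1/c_d$. Thus the covariance dominates a diagonal matrix with entries $1/c_1,\dots,1/c_d$ in some order. Every instance therefore belongs to $\mathfrak M(\bc)$.

\paragraph{Reduction to testing.} In state $x$, the safe type with $a_{1:m}=\vartheta_h$ is optimal. Moreover, $V_h^*(x)\ge(H-h+1)(1-p)^H\ge\frac34(H-h+1)$. Let $\mathrm{dist}(a,\vartheta_h)$ be the fraction of indices $j\le m$ with $a_j\ne\vartheta_{h,j}$. For $h\le H_0:=\lfloor H/2\rfloor$ and any action,
\[
V_h^*(x)-Q_h^*(x,(y,a))\ge\Delta\big(1-\chi_y\langle a_{1:m},\vartheta_h\rangle/m\big)V_{h+1}^*(x)\ge\tfrac38\Delta H\,\mathrm{dist}(a,\vartheta_h).
\]
For a Markov policy $\pi$, let $L_h(\pi)$ be the mean of $\mathrm{dist}(a,\vartheta_h)$ under $\pi_h(\cdot\mid x)$. We claim that
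\begin{equation}\label{eq:loss}
J^*-J(\pi)\ge\frac{3\Delta H}{64}\sum_{h\le H_0}L_h(\pi).
\end{equation}
If $\pi$ is in $x$ at step $H_0$ with probability at least $1/8$, the same holds at all earlier steps. Then \eqref{eq:loss} follows from \eqref{eq:telescope} with $V=V^*$. Otherwise, $J(\pi)\le H_0/2+(H-H_0)/8\le5H/16$, while $J^*\ge3H/8$. The error is then at least $H/16$, which implies \eqref{eq:loss} because $\Delta H\le1$. Mixtures of policies are covered by allowing the learner to randomize.

\paragraph{Information.} Flip one coordinate $\vartheta_{h,j}$. This affects only the transitions out of $x$ at step $h$ under non-idle actions, and it changes their probabilities by $2\Delta/m$. The divergence between Bernoulli laws with means $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$. So each such transition contributes at most $32\Delta^2/(m^2p_y)$. By the chain rule, the Kullback--Leibler divergence between the two laws of all the data is at most
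\[
\frac{32\Delta^2}{m^2}\Big(\frac Tp+\frac{N\zeta}q\Big).
\]
We have $\zeta/q=\max\{2\zeta,4H\zeta^2\}\le1024Hm^2/(c_m\min\{c_m,mH\})$. By the definition of $E$, the divergence is at most $32\cdot1028\,\Delta^2H^4/E^2\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

Now draw $\vartheta$ uniformly. Any randomized guess of $\vartheta_{h,j}$ based on the data is wrong with probability at least $1/4$. Hence $\E L_h(\hat\pi)\ge1/4$ for every $\hat\pi$ computed from the data. By \eqref{eq:loss} and $H_0\ge H/3$,
\[
\E[J^*-J(\hat\pi)]\ge\Delta H^2/256\ge10^{-6}\min\{\cE(\bc),H\}.
\]
The same bound applies to each $\pi_t$, and summing over $t$ gives the regret bound. In each case, some $\vartheta$ is at least as hard as the average.\qed

\paragraph{The online term of the partition bound.} The construction also works for any $m\le d-2$ with $c_m=\infty$, in which case $\zeta=0$ and $E=m\sqrt{H^3/T}$. Let $\cX_\on$ consist of the non-idle actions at $x$. Then $d_\on=m+2$ and $c_\off\le\max\{128,8d\}$. So the term $d_\on\sqrt{H^3T}$ cannot be improved for $3\le d_\on\le d$, however large $N$ is.

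\section{Miscellaneous lemmas}\label{app:misc}

In this appendix, $(\cF_t)$ is a filtration, $x_t\in\R^d$ is $\cF_t$-measurable, and $\eta_t$ is $\cF_{t+1}$-measurable with $\E[\eta_t\mid\cF_t]=0$. For a deterministic $\Sigma_1\succ0$, let $\Sigma_{t+1}=\Sigma_t+x_tx_t^\top$, $S_t=\sum_{i<t}\eta_ix_i$ and $w_t=\|x_t\|_{\Sigma_t^{-1}}^2$. Recall that $\det\Sigma_{t+1}=(1+w_t)\det\Sigma_t$.

\begin{lem}[Standard tools]\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] Let $X_t\in[0,M]$ be $\cF_{t+1}$-measurable for $t\le n$, and let $\bar X_t=\E[X_t\mid\cF_t]$. Each of the bounds $\sum_t\bar X_t\le2\sum_tX_t+2M\iota$ and $\sum_tX_t\le2\sum_t\bar X_t+M\iota$ holds with probability at least $1-e^{-\iota}$.
\item[(b)] Suppose that, given $\cF_t$, $\eta_t$ lies in an interval of length $2R$. Then with probability at least $1-\delta'$, for all $t$,
\[
\|S_t\|_{\Sigma_t^{-1}}^2\le R^2\big(\log(\det\Sigma_t/\det\Sigma_1)+2\log(1/\delta')\big).
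\]
\item[(c)] If $A\succ0$ and $A\succeq\sum_ix_ix_i^\top$, then $\|\sum_iy_ix_i\|_{A^{-1}}^2\le\sum_iy_i^2$ for all real $y_i$.
\item[(d)] $\sum_{t\le n}\min\{1,w_t\}\le2\log(\det\Sigma_{n+1}/\det\Sigma_1)$.
\item[(e)] Let $\mathcal G_R$ be the class of functions
\[
s\mapsto\max_a\big\{\langle\phi(s,a),w\rangle+\|A_1\phi(s,a)\|+\|A_2\phi(s,a)\|-\|A_3\phi(s,a)\|\big\}
\]
with $\|w\|\le R$ and $\|A_i\|_F\le R$. It contains an $\varepsilon$-net in the supremum norm of log-size at most $4d^2\log(1+8R/\varepsilon)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), rescale so that $M=1$. On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. So $\exp\sum_t(\bar X_t/2-X_t)$ and $\exp\sum_t(X_t-2\bar X_t)$ have mean at most one, and Markov's inequality applies. Part (b) is Theorem~1 of \citet{aps} combined with Hoeffding's lemma. Part (c) holds because the matrix with columns $A^{-1/2}x_i$ has operator norm at most one. Part (d) follows from $\min\{1,w\}\le2\log(1+w)$. For (e), cover each of the four parameters at scale $\varepsilon/4$.
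\end{proof}

The next lemma is a variant of known self-normalized Bernstein inequalities \citep{faury,zgs,zg,akhavan}. We prove the exact form that we need, using the recursion of \citet{dani}.

\begin{lem}[Self-normalized Bernstein inequality]\label{lem:bernstein}
Let $\beta>0$ satisfy $\beta^2\ge\max\{1,\,2\gamma+8\log(1/\delta')\}$. Suppose that, almost surely, $\log(\det\Sigma_{n+1}/\det\Sigma_1)\le\gamma$, and that $\E[\eta_t^2\mid\cF_t]\le1$ and $|\eta_t|\sqrt{w_t}\le1/\beta$ for all $t\le n$. Then with probability at least $1-\delta'$, $\|S_t\|_{\Sigma_t^{-1}}\le\beta$ for all $t\le n+1$.
\end{lem}
\begin{proof}
Let $Z_t=\|S_t\|_{\Sigma_t^{-1}}^2$ and $y_t=x_t^\top\Sigma_t^{-1}S_t$. The Sherman--Morrison formula gives
\[
Z_{t+1}-Z_t=X_t-\frac{y_t^2}{1+w_t},\qquad X_t=\frac{2\eta_ty_t+\eta_t^2w_t}{1+w_t}.
\]
On the event $Z_t\le\beta^2$, we have $|\eta_ty_t|\le|\eta_t|\sqrt{w_tZ_t}\le1$ and $\eta_t^2w_t\le1$. Hence $|X_t|\le3$, and
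\[
\E[X_t\mid\cF_t]\le\frac{w_t}{1+w_t},\qquad\E[X_t^2\mid\cF_t]\le\frac{8y_t^2+2w_t}{1+w_t}.
\]
Apply $e^u\le1+u+u^2$, which is valid for $u\le1$, to $u=X_t/8$. The terms in $y_t^2$ cancel, and on the same event
\[
\E\big[e^{(Z_{t+1}-Z_t)/8}\mid\cF_t\big]\le\exp\Big(\frac{5w_t}{32(1+w_t)}\Big)\le(1+w_t)^{1/4}.
\]
So the process $e^{Z_t/8}(\det\Sigma_t/\det\Sigma_1)^{-1/4}$, stopped when $Z_t$ first exceeds $\beta^2$, is a supermartingale that starts at one. By Markov's inequality, stopping occurs with probability at most $e^{\gamma/4-\beta^2/8}\le\delta'$.
\end{proof}

\begin{lem}[Vector Bernstein inequality]\label{lem:vector}
Let $z_1,\dots,z_N$ be deterministic vectors of norm at most $L$. Let $\eta_1,\dots,\eta_N$ be independent and centered, with $|\eta_n|\le2H$ and variances $\varsigma_n^2$. With probability at least $1-e^{-\iota}$,
\[
\Big\|\sum_n\eta_nz_n\Big\|^2\le18\iota a,\qquad\text{where }a=\sum_n\varsigma_n^2\|z_n\|^2+36\iota H^2L^2.
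\]
\end{lem}
\begin{proof}
Assume $L>0$ and discard the terms with $\varsigma_n=0$. Apply Lemma~\ref{lem:bernstein} to the vectors $\varsigma_nz_n$ and the noise $\eta_n/\varsigma_n$, with $\Sigma_1=aI$, $\gamma=1$ and $\beta^2=9\iota$. Its conditions hold because $\sum_n\varsigma_n^2\|z_n\|^2\le a$ and $2HL/\sqrt a\le1/\beta$. The claim follows since $\Sigma_{N+1}\preceq2aI$.
\end{proof}

\begin{lem}[Sum of bonuses; cf.\ Lemma B.1 of \citealp{zg}]\label{lem:potential}
Let $x_t=\phi_t/\bar\sigma_t$, where $\bar\sigma_t^2=\max\{\sigma_t^2,2H\beta\|\phi_t\|_{\Sigma_t^{-1}}\}$ and $\sigma_t>0$. If $\log(\det\Sigma_{n+1}/\det\Sigma_1)\le\gamma$, then for every $\alpha\ge0$,
\[
\sum_{t\le n}\min\big\{H,\alpha\|\phi_t\|_{\Sigma_t^{-1}}\big\}\le2H\gamma+\alpha\Big(2\gamma\sum_{t\le n}\sigma_t^2\Big)^{1/2}+4H\alpha\beta\gamma.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tools}(d), at most $2\gamma$ indices have $w_t>1$, and the remaining $w_t$ sum to at most $2\gamma$. Each index of the first kind contributes at most $H$. Depending on which term defines $\bar\sigma_t$, the norm $\|\phi_t\|_{\Sigma_t^{-1}}$ equals $\sigma_t\sqrt{w_t}$ or $2H\beta w_t$. Summing over the remaining indices and applying the Cauchy--Schwarz inequality gives the claim.
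\end{proof}

\end{document}
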